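# Multicalibration Requires Polynomially Many Convex Loss Minimizations, Unless the Base Predictor Is Informative

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work seeks to replace iterative multicalibration algorithms by a single loss minimization over a tractable class, such as ensembles of depth-two trees. The guarantee for this method rests on an assumption called loss saturation. It has been unclear whether a better class, a better loss or a few repetitions could remove the assumption, and how the answer depends on the base predictor.

We answer both questions for convex losses. With $k\ge 1/\alpha$ groups, every method that learns from the labels through convex loss minimizations of dimension $k^c$, solved to accuracy $k^{-c}$, needs $\alpha^{-\Omega(1/c)}/\log k$ successive minimizations to reach multicalibration error $\alpha$. The bound is unconditional. It allows arbitrary losses and features, unlimited computation between rounds, and a known feature distribution. In the same model, if the base predictor has covariance at least $\sigma$ with the label given any pattern of group memberships, then $\mathrm{poly}(1/\sigma,\log(1/\alpha))$ minimizations suffice. Up to logarithmic factors, the number of rounds is therefore polynomially equivalent to $\min\{1/\alpha,1/\sigma\}$.

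## 1 Introduction

A risk score can be calibrated on a population and still be systematically wrong on parts of it. *Multicalibration* (Hébert-Johnson et al., 2018) rules this out for a family $\mathcal G$ of possibly overlapping groups. It asks that
$$
\mathbb E[g(x)(y-v)\mid f(x)=v]\approx 0
$$
for every group indicator $g\in\mathcal G$ and every predicted value $v$. These constraints depend on the predictor, so repairing one violation can create another. The standard algorithms therefore alternate between auditing and repairing, for a number of rounds polynomial in the inverse error.

Jin, Ding, Ngo and Wu (2025) asked whether one tractable loss minimization can replace this loop. They fit an ensemble of depth-two trees to the output of a base predictor $f_0$ and the group memberships, which is a convex problem in the leaf values. They prove multicalibration under *loss saturation*, the assumption that a second fit would barely reduce the loss. The assumption holds in their experiments. It fails on an XOR of three groups with a constant base predictor, and they ask for a formal account of how it depends on $f_0$.

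That counterexample is solved by a second fit, or by trees of depth three. It leaves open whether a few well-chosen convex problems always suffice. We show that they do not, and we identify a property of the base predictor that controls how many are needed.

**Our results and contributions.** We count *rounds*, each of which is one convex loss minimization of polynomial size.

- **Polynomially many rounds are necessary** (Theorem 4.6). With $k\ge1/\alpha$ groups and rounds of size $k^c$, error $\alpha$ requires $\alpha^{-\Omega(1/c)}/\log k$ rounds. The losses, the features and the map from solutions to predictions are arbitrary. The bound holds under the uniform feature distribution, with a perfectly calibrated base predictor, and for randomized outputs. It also applies to reaching loss saturation (Corollary 4.7).

- **An informative base predictor gives an exponential improvement** (Theorem 5.3). Suppose $f_0$ has covariance at least $\sigma$ with the label conditional on the group memberships. Then $O(\sigma^{-4}\log^7(1/\alpha\sigma))$ rounds suffice, however many groups there are and however biased $f_0$ is.

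- **The two bounds match up to a polynomial** (Corollary 5.4). Apart from logarithmic factors, the worst-case number of rounds lies between two powers of $\min\{1/\alpha,1/\sigma\}$.

## 2 Related works

**Multicalibration.** The sample complexity of multicalibration is $\widetilde\Theta(\alpha^{-3})$ for polynomially many groups (Collina et al., 2026; Noarov and Roth, 2026). Okoroafor (2026) studies the sample cost of reaching a large hidden group class through an ERM oracle. We study a different resource, and our groups are listed explicitly.

**Algorithms for multicalibration.** Boosting gives polynomial upper bounds on the number of rounds (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). Tax et al. (2025) repeatedly fit tree ensembles with the current prediction as a feature. Haimovich et al. (2026) and Globus-Harris and Livni Navon (2026) prove polynomial rates for this scheme. The former also obtain geometric convergence of the updates under a contraction condition on the weak learners. To our knowledge, no earlier lower bound excludes even one round with a suitably designed convex loss.

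**Multicalibration and loss minimization.** Błasiok et al. (2024) show that globally optimal neural networks of most sizes are multicalibrated. Their optimization problem is nonconvex. The problem solved by Jin et al. (2025) is convex, and its guarantee is conditional. Our lower bound shows that a convex method of polynomial size must rely on some condition.

**Lower bounds on adaptivity.** Adaptive statistical queries (Kearns, 1998) are known to be stronger than nonadaptive ones (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Lower bounds for parallel boosting (Karbasi and Larsen, 2024; Lyu et al., 2024) concern a black-box weak learner, whereas our learner chooses its own features and losses.

We borrow several ideas. Hiding a sequence of secrets so that each round exposes one goes back to Nemirovski (1994), and is related to the staircase functions of Abbe et al. (2021). Our Fourier argument follows Blum et al. (1994). Harmonic analysis of matrix rank is due to Delsarte (1978), and Sherstov and Storozhenko (2024) build dual witnesses from functions of rank. Lemma 4.5 uses gradient descent under relative smoothness (Bauschke et al., 2017; Lu et al., 2018).

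## 3 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, with $\mathcal X$ finite, and write $\mu(x)=\mathbb E[y\mid x]$. Let $\mathcal G$ be a family of at most $k$ functions $g:\mathcal X\to\{0,1\}$. We call $\mathbf g(x)=(g(x))_{g\in\mathcal G}$ the *profile* of $x$.

A randomized predictor $f$ takes finitely many values $v\in[0,1]$, and outputs $v$ on input $x$ with probability $p_v(x)$.

**Definition 3.1 (Multicalibration error).**
$$
\mathrm{MC}(f)=\max_{g\in\mathcal G}\sum_v\big|\mathbb E[g(x)\,p_v(x)\,(y-v)]\big|.
$$

For deterministic predictors this is the error used by Jin et al. (2025).

**Definition 3.2 (Round of loss minimization).** In a *round of size $M$*, the learner specifies a compact convex set $\Theta\subseteq\mathbb R^d$ with $d\le M$, and a loss $L(\theta;x,y)\in[0,1]$ that is convex and continuous in $\theta$. A *valid solver* returns some $\theta\in\Theta$ with
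$$
\mathbb E\,L(\theta;x,y)\le\min_{\theta'\in\Theta}\mathbb E\,L(\theta';x,y)+1/M .
$$

The learner knows $\mathcal G$, a base predictor $f_0:\mathcal X\to[0,1]$ and the marginal distribution of $x$. It learns about $\mu$ only through rounds, which it chooses adaptively. It may use randomness and unlimited computation, and it must work with every valid solver.

After rescaling, a round of polynomial size can minimize the squared, logistic or hinge loss over tree ensembles of any constant depth, with polynomially many candidate splits and polynomially bounded leaf values. The trees may split on any earlier predictions. Polynomially many problems solved in parallel also form one round, obtained by averaging their losses over the product domain.

A *batch of statistical queries* of tolerance $\tau$ returns estimates, each within $\tau$, of the means of functions $\phi_1,\dots,\phi_d:\mathcal X\times\{0,1\}\to[-1,1]$. One round of size $\lceil4d/\tau^2\rceil$ implements such a batch, using the loss $\frac1{4d}\sum_i(\theta_i-\phi_i)^2$ on $[-1,1]^d$.

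**Definition 3.3 (Informative base predictor).** The predictor $f_0$ is *$\sigma$-informative* if
$$
\mathrm{Cov}\big(f_0(x),\,y\mid\mathbf g(x)\big)\ge\sigma\quad\text{almost surely.}
$$

In words, among individuals who belong to exactly the same groups, higher scores go with higher outcomes. The condition does not require $f_0$ to be close to calibrated.

## 4 A Lower Bound on the Number of Loss Minimizations

The hard distribution contains a chain of hidden subspaces $S_1,\dots,S_m$. The proof has three parts.

1. A batch of statistical queries exposes only one further subspace.
2. A predictor that does not depend on the last subspace is not multicalibrated.
3. A round of convex loss minimization can be simulated by logarithmically many batches.

The main difficulty is to obtain the first two properties together. A multicalibrated predictor need not be accurate, so it can usually ignore structure that is hard to learn.

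### 4.1 The hard distribution

Let $C=260000$. Fix an integer $c\ge1$, a number $0<\beta\le2^{-Cc^2}$ and an integer $k\ge1/\beta$. Put $r=100c$. Let $q\ge2$ be the largest power of two with $q^{26r^2}\le1/\beta$, and let $n$ be the largest integer with $q^{2n}\le k$. Set
$$
\delta=q^{-r},\qquad Q=q^{6r^2},\qquad m=q^{r/2}/16,\qquad \rho=\frac1{12mQ^2}.
$$
Then $m$ is an even integer, $m\ge2^{46}$, and
$$
n\ge13r^2,\qquad k\le q^{3n},\qquad m^2\delta=\tfrac1{256},\qquad q^{-52r^2}\le\beta\le\rho^2. \tag{1}
$$

We first describe one link of the chain. Let $X$ be uniform in $\mathbb F_q^{3r\times n}$, and let $S\subseteq\mathbb F_q^n$ be a subspace of dimension $2r$. Define
$$
J=\dim(S\cap\ker X),\qquad N=\frac{q^J-1}{q-1},\qquad A=\frac{\mathbb I\{J=1\}}{\Pr[J=1]},\qquad U=A-1 .
$$
The variable $N$ counts the lines (one-dimensional subspaces) of $S$ that lie in $\ker X$, and $A$ is a density supported on $\{N=1\}$. The law of $J$ does not depend on $S$.

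The event $N=1$ is rare. Nevertheless, a correction of small total mass conceals $A$ from all low-degree polynomials in $N$.

**Lemma 4.1.** We have $\mathbb EN\le\delta$. There is a function $F$ of $J$ such that $H=U-F$ satisfies $\mathbb E[HN^i]=0$ for $0\le i\le r$, and
$$
\mathbb E|F|\le66\delta,\qquad \mathbb E[|F|N]\le33,\qquad |A|,|U|,|F|\le Q,\qquad |H|\le2Q .
$$

The proof interpolates the value of a polynomial at $1$ from its values at $0$ and at $r$ very large values of $N$. All lemmas of this section are proved in Appendix A.

**Lemma 4.2.** Let $1\le j\le2r$, and suppose $\mathbb E[\phi(J)N^i]=0$ for $0\le i<j$. For every fixed $\psi:\mathbb F_q^{3r\times n}\to\mathbb R$ and uniformly random $S$,
$$
\mathbb E_S\big(\mathbb E_X[\phi(J)\psi(X)]\big)^2\le q^{-j(n-2r)}\;\mathbb E[\phi(J)^2]\;\mathbb E[\psi(X)^2].
$$

The proof shows that $\phi(J)$ has no Fourier mass on matrices of rank below $j$.

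We now join $m$ links. The features are $x=(z,X_1,\dots,X_m)$, where $z\in\{-1,1\}$ and the matrices $X_t\in\mathbb F_q^{3r\times n}$ are uniform and independent. The groups are the whole population and the sets $\{x:\ell\subseteq\ker X_t\}$, for each $t$ and each line $\ell\subseteq\mathbb F_q^n$. There are at most $mq^n\le k$ groups.

Given subspaces $\mathbf S=(S_1,\dots,S_m)$ of dimension $2r$, write $N_t,A_t,U_t,F_t,H_t$ for the functions above evaluated at $(X_t,S_t)$. Define $\mathcal D_{\mathbf S}$ by
$$
f_0=\tfrac12+\rho z,\qquad \mu=f_0+\rho R,\qquad R=\sum_{t=1}^{m-1}(-1)^{t-1}\big(A_tA_{t+1}-F_tF_{t+1}\big)-A_m. \tag{2}
$$
Since $1+|R|\le2mQ^2$, we have $\mu\in[\frac13,\frac23]$.

The function $R$ has a second expression. Put
$$
Z_t=U_tU_{t+1}-F_tF_{t+1}=H_tU_{t+1}+F_tH_{t+1}.
$$
Substitute $A_tA_{t+1}=1+U_t+U_{t+1}+U_tU_{t+1}$ into (2). As $m$ is even, the constant and linear terms of the sum telescope to $1+U_1+U_m=U_1+A_m$. Hence
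$$
R=U_1+\sum_{t=1}^{m-1}(-1)^{t-1}Z_t. \tag{3}
$$
In particular $\mathbb ER=0$, so $f_0$ is perfectly calibrated. Since $z$ is independent of the matrices, $\mathrm{Cov}(f_0,y\mid\mathbf g)=\rho^2\ge\beta$.

### 4.2 Analysis

Let $\mathcal D_j$ be defined like $\mathcal D_{\mathbf S}$, with the sum in (3) restricted to $t<j$. Its label means also lie in $[\frac13,\frac23]$, and it depends only on $S_1,\dots,S_j$.

**Lemma 4.3.** Let $S_1,\dots,S_m$ be independent and uniform. If a query $\phi:\mathcal X\times\{0,1\}\to[-1,1]$ is determined by $S_1,\dots,S_{j-1}$, then
$$
\mathbb E_{\mathbf S}\big(\mathbb E_{\mathcal D_{\mathbf S}}\phi-\mathbb E_{\mathcal D_j}\phi\big)^2\le k^{-16c}.
$$

This uses (3): each omitted product contains a factor $H_t$ whose subspace is independent of the query.

**Lemma 4.4.** Fix $S_1,\dots,S_{m-1}$ and a randomized predictor $f$. With probability at least $0.99$ over a uniform $S_m$, we have $\mathrm{MC}(f)>\beta$ under $\mathcal D_{\mathbf S}$.

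This uses (2). The signed sum of groups $h=\sum_t(-1)^{t-1}N_t$ satisfies $Rh\approx A_m$ in $L_1$. So $R$ correlates with $h$ on every large set chosen without knowledge of $S_m$, including the set where $f$ predicts close to $\frac12$.

**Lemma 4.5.** Suppose the marginal of $x$ is known and $\mu\in[\frac13,\frac23]$. For any round of size $M\ge2$, a deterministic procedure computes a valid answer from $\lceil\log_2M\rceil+2$ adaptive batches, each consisting of at most $M$ statistical queries of tolerance $1/(128M^4)$.

The reason is that the curvature of the risk is within a factor of two of a function that can be computed without labels. No smoothness or strong convexity of the loss is assumed.

**Theorem 4.6 (Polynomially many rounds are necessary).** Let $c\ge1$ be an integer, let $0<\beta\le2^{-Cc^2}$, and let $k\ge1/\beta$ be an integer. There are a finite domain, at most $k$ groups and a base predictor $f_0$ with the following property. For every learner that uses at most
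$$
T=\frac{\beta^{-1/(Cc)}}{\log_2k}
$$
rounds of size $k^c$, there are a distribution and a valid solver for which the output satisfies $\mathrm{MC}(f)>\beta$ with probability at least $0.9$. The distribution has a uniform marginal, and under it $f_0$ is calibrated and $\beta$-informative.

*Proof.* Use the construction of Section 4.1 with uniformly random $\mathbf S$, and fix the learner's random seed. Let $M=k^c$.

Consider a *reference execution*, in which every round is answered by the procedure of Lemma 4.5. Number all its batches consecutively, and answer batch $j$ with exact means under $\mathcal D_j$. By (1), the number of batches is at most
$$
T(c\log_2k+3)\le4c\,\beta^{-1/(Cc)}\le4c\,q^{2c}<m .
$$
By induction, the queries in batch $j$ depend only on $S_1,\dots,S_{j-1}$. The final output depends only on $S_1,\dots,S_{m-1}$. By Lemma 4.4, its error exceeds $\beta$ with probability at least $0.99$.

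There are at most $mM$ queries. By Lemma 4.3 and Markov's inequality, the probability that some answer differs from the mean under $\mathcal D_{\mathbf S}$ by more than $1/(128M^4)$ is at most
$$
mM\cdot2^{14}M^8\cdot k^{-16c}\le2^{14}k^{-6c}\le0.01 .
$$
Outside this event, Lemma 4.5 shows that every round of the reference execution receives a valid answer.

Now define a solver for $\mathcal D_{\mathbf S}$. It computes the reference answer and returns it if it is valid. Otherwise it returns an exact minimizer. This solver is always valid, and it reproduces the reference execution with probability at least $0.99$. The learner therefore fails with probability at least $0.98$ over $\mathbf S$ and its seed. By averaging, the same holds for some fixed $\mathbf S$. ∎

Following Jin et al. (2025), call a deterministic predictor $f$ *$\epsilon$-saturated* if adding an ensemble of depth-two trees on $(f,\mathbf g)$ cannot reduce its squared loss by more than $\epsilon$.

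**Corollary 4.7.** For learners that output deterministic predictors, Theorem 4.6 also holds with the conclusion that $f$ is not $\beta^2/4$-saturated.

*Proof.* Let $\bar f$ be $f$ rounded to a grid, with $|\bar f-f|\le\beta/2$. For a group $g$ and a sign function $\chi$ on the grid, $t=g\cdot\chi(\bar f)$ is an ensemble of depth-two trees. With $\Delta=\mathbb E[t(y-f)]$, adding $\Delta t$ to $f$ reduces the loss by at least $\Delta^2$. Thus $\beta^2/4$-saturation gives $|\Delta|\le\beta/2$ for all $g$ and $\chi$, and hence $\mathrm{MC}(\bar f)\le\beta$. Apply the theorem to the learner that outputs $\bar f$. ∎

**Remark 4.8.** Some limit on precision is necessary, since one exact real number can encode the label distribution. For regularized losses, however, the imprecision need not be adversarial. Suppose each risk is $\lambda$-strongly convex, and the learner receives the exact minimizer plus $\mathcal N(0,s^2I)$ noise. Every valid answer is within $\sqrt{2/(\lambda M)}$ of that minimizer. Adding the same noise to a valid answer therefore gives a law within total variation $\sqrt{2/(\lambda M)}/s$. Coupling the rounds shows that the theorem holds for this solver, with probability $0.8$, whenever $M\ge200T^2/(\lambda s^2)$.

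## 5 Multicalibration from an Informative Base Predictor

The hard distribution leaves the learner no way to cancel a small bias within a level set. An informative base predictor supplies one. Within each profile, the learner can tilt a level set toward individuals with higher or lower scores.

A *profile function* is a function of $\mathbf g(x)$. Put
$$
s=f_0-\mathbb E[f_0\mid\mathbf g]\in[-1,1],\qquad a=\mathbb E[sy\mid\mathbf g]\in[\sigma,1].
$$
The learner knows $s$ but not $a$. For a profile function $b$ with $|b|\le1$, the weight $1+bs$ is nonnegative and has conditional mean one. Therefore
$$
\mu_b:=\mathbb E[(1+bs)y\mid\mathbf g]=\mathbb E[y\mid\mathbf g]+ba\in[0,1]. \tag{4}
$$

The algorithm works in phases. Each phase finds nearly unbiased level sets, cancels their remaining bias by a small tilt, and fixes their predictions permanently.

The next two lemmas describe one phase. Fix a known distribution $\nu$ on profiles, a number $\eta\in(0,\frac12]$, and a grid $\Lambda=\{0,\epsilon,\dots,1\}$ with $1/\epsilon\ge3$ an integer. For a profile function $\hat v$ with values in $\Lambda$, write
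$$
\|\phi\|_{\hat v}=\max_{g\in\mathcal G,\ v\in\Lambda}\big|\mathbb E_\nu[g\,\mathbb I\{\hat v=v\}\,\phi]\big| .
$$
In both lemmas, a batch estimates at most $k|\Lambda|$ quantities of the form $\mathbb E_\nu[\phi\mu_b]$ or $\mathbb E_\nu[\phi a]$, for known profile functions with $|\phi|\le1$.

**Lemma 5.1.** Using $O(\epsilon^{-4}\log^2(1/\eta))$ batches of accuracy $\eta/8$, one can find profile functions $\hat v\in\Lambda$, $w\in[0,1]$ and $e\in[-3\epsilon,3\epsilon]$ with
$$
\mathbb E_\nu w\ge\tfrac12,\qquad\|w(\mu_b-\hat v-e)\|_{\hat v}\le\eta/2 .
$$

The proof discards profiles whose estimates move, and averages the surviving sets with exponentially increasing weights.

**Lemma 5.2.** Let $\hat v,w,e$ be as above and $l=\lceil\sigma^{-1}\ln(4/\eta)\rceil$. Using $l$ batches of accuracy $\eta/(8l)$, one can find a profile function $u$ with
$$
|u|\le3\epsilon/\sigma,\qquad\|w(e+ua)\|_{\hat v}\le\eta/2 .
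$$

Here each batch shrinks a pointwise bound on the remaining bias by the factor $1-\sigma$. Both proofs are in Appendix B.

**Theorem 5.3 (An informative base predictor needs few rounds).** Let $\alpha,\sigma\in(0,\frac14]$. There is a learner that uses $O(\sigma^{-4}\log^7(1/\alpha\sigma))$ rounds of size $\mathrm{poly}(k,1/\alpha,1/\sigma)$ and, whenever $f_0$ is $\sigma$-informative, outputs a randomized predictor with $\mathrm{MC}(f)\le\alpha$.

*Proof.* Set $P=\lceil\log_{4/3}(2/\alpha)\rceil$, $1/\epsilon=\lceil3P/\sigma\rceil$ and $\eta=\alpha/(P|\Lambda|)$. We build the probabilities $p_v(x)$ gradually. The probability still unassigned at $x$ is kept in the form $\omega(1+bs)$, where $\omega$ and $b$ are profile functions. Initially $\omega=1$ and $b=0$.

While $\mathbb E\omega>\alpha/2$, perform the following phase.

1. Let $\nu$ be the distribution of profiles reweighted by $\omega$. Obtain $\hat v,w,u$ from Lemmas 5.1 and 5.2.
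2. Add $\frac12\omega w\,(1+(b+u)s)$ to the probability of predicting $\hat v(x)$.
3. Replace $\omega$ by $\omega(1-w/2)$ and $b$ by $b-\frac{w}{2-w}u$.

At the end, assign the remaining probability to the value $0$.

Expanding shows that step 3 subtracts from $\omega(1+bs)$ exactly the amount assigned in step 2. Each phase multiplies $\mathbb E\omega$ by at most $\frac34$, so there are at most $P$ phases. Since $|u|\le1/P$ and $\frac w{2-w}\le1$, both $|b|$ and $|b+u|$ stay at most $1$. All the weights are therefore nonnegative, and they sum to one at every $x$.

By (4), a phase contributes to $\mathbb E[g\,p_v(y-v)]$ the amount
$$
\tfrac12\,\mathbb E[\omega]\;\mathbb E_\nu\big[g\,\mathbb I\{\hat v=v\}\,w\,(\mu_b+ua-\hat v)\big].
$$
By the two lemmas, this is at most $\eta/2$ in absolute value. The final assignment has total mass at most $\alpha/2$. Hence $\mathrm{MC}(f)\le P|\Lambda|\eta/2+\alpha/2=\alpha$.

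Finally,
$$
\mathbb E_\nu[\phi\mu_b]=\frac{\mathbb E[\phi\,\omega(1+bs)y]}{\mathbb E\omega},\qquad \mathbb E_\nu[\phi a]=\frac{\mathbb E[\phi\,\omega sy]}{\mathbb E\omega}.
$$
The denominator is known and exceeds $\alpha/2$. Each batch is thus a batch of statistical queries of inverse-polynomial tolerance, and takes one round of polynomial size. The total number of rounds is $P\cdot O(\epsilon^{-4}\log^2(1/\eta)+l)$, as claimed. ∎

Let $T_c(k,\alpha,\sigma)$ be the least number of rounds of size $k^c$ with which a learner attains error at most $\alpha$, with probability at least $\frac12$, on every problem with at most $k$ groups and a $\sigma$-informative base predictor.

**Corollary 5.4.** Let $c$ be a sufficiently large integer, let $k\ge1/\alpha$, and suppose $\beta=\max\{\alpha,\sigma\}\le2^{-Cc^2}$. Then
$$
\frac{\beta^{-1/(Cc)}}{\log_2k}\;\le\;T_c(k,\alpha,\sigma)\;\le\;O\big(\beta^{-4}\log^7(1/\alpha)\big).
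$$

*Proof.* The lower bound is Theorem 4.6. For $\sigma\ge\alpha$, the upper bound is Theorem 5.3.

For $\sigma<\alpha$, use the standard boosting argument (Hébert-Johnson et al., 2018). Keep $f$ on a grid $\Lambda$ of spacing $\gamma=1/\lceil2/\alpha\rceil$. In each round, estimate all $\mathbb E[g\,\mathbb I\{f=v\}(y-v)]$ within $\alpha/(4|\Lambda|)$. This either certifies $\mathrm{MC}(f)\le\alpha$ or gives a group $g$ and signs $\chi$ with $\mathbb E[g\chi(f)(y-f)]\ge\alpha/2$. In the second case, add $\gamma g\chi(f)$ to $f$ and clip to $[0,1]$. The squared loss drops by at least $\gamma\alpha-\gamma^2\ge\alpha^2/6$, so $O(\alpha^{-2})$ rounds suffice. ∎

## 6 Conclusion

Multicalibration cannot in general be reduced to one, or to polylogarithmically many, convex loss minimizations of polynomial size. Deeper trees, other convex losses and knowledge of the feature distribution do not change this. Information in the base predictor does change it, as Jin et al. (2025) suspected. Its covariance with the label within profiles determines the worst-case number of rounds, up to a polynomial and logarithmic factors.

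The results have limitations. The exponents in Corollary 5.4 do not match, and we do not know whether the lower exponent must decrease with $c$. The lower bound does not cover nonconvex minimization or methods that inspect individual labeled examples. Theorem 5.3 bounds rounds rather than running time. It uses the known marginal to center $f_0$, its output is randomized, and it does not claim to preserve the accuracy of $f_0$. Obtaining a similar bound from polynomially many unlabeled examples remains open.

## A Omitted Proofs in Section 4

### Proof of Lemma 4.1

The subspace $S$ has at most $q^{2r}$ lines, and each lies in $\ker X$ with probability $q^{-3r}$. So $\mathbb EN\le\delta$.

Let $\pi_j=\Pr[J=j]$, so that $1-\pi_0\le\delta$. The restriction of $X$ to $S$ is uniform among $q^{6r^2}=Q$ linear maps, and every kernel dimension from $0$ to $2r$ occurs. Hence $\pi_j\ge1/Q$ for these $j$. It follows that every function of $J$ is bounded by $Q$ times its $L_1$ norm. In particular $0\le A\le Q$ and $|U|\le Q$.

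Write $n_j=(q^j-1)/(q-1)$ and $I=\{r+1,\dots,2r\}$. Lagrange interpolation at the $r+1$ nodes $n_j$, $j\in I\cup\{0\}$, gives coefficients $\lambda_j$ such that every polynomial $p$ of degree at most $r$ satisfies
$$
p(1)=\sum_{j\in I\cup\{0\}}\lambda_j\,p(n_j).
$$
These coefficients sum to one, and for $j\in I$,
$$
|\lambda_j|\,n_j=\prod_{i\in I\setminus\{j\}}\frac{n_i-1}{|n_i-n_j|}.
$$
For $i<i'$ we have $n_i/n_{i'}\le2^{i-i'}$. So a factor with $i>j$ is at most $1/(1-2^{j-i})$, and a factor with $i<j$ is at most $2^{i-j}/(1-2^{i-j})$. Since $\prod_{l\ge1}(1-2^{-l})>\frac14$, we get $|\lambda_j|n_j\le16\cdot2^{-(j-r-1)}$. Also $n_j\ge1/\delta$ for $j\in I$. Therefore
$$
\sum_{j\in I}|\lambda_j|n_j\le32,\qquad\sum_{j\in I}|\lambda_j|\le32\delta .
$$

Define
$$
F=\sum_{j\in I\cup\{0\}}\lambda_j\frac{\mathbb I\{J=j\}}{\pi_j}-1 .
$$
Then $\mathbb E[Hp(N)]=p(1)-\sum_j\lambda_jp(n_j)=0$ whenever $\deg p\le r$. Moreover,
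$$
\mathbb E|F|\le|\lambda_0-\pi_0|+(1-\pi_0)+\sum_{j\in I}|\lambda_j|\le2(1-\pi_0)+2\sum_{j\in I}|\lambda_j|\le66\delta,
$$
and $\mathbb E[|F|N]\le\mathbb EN+32\le33$. Finally $|F|\le66\delta Q\le Q$, which gives $|H|\le2Q$. ∎

### Proof of Lemma 4.2

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. It is real-valued because $q$ is a power of two. The functions $\chi_Y(X)=\chi(\sum_{i,l}Y_{il}X_{il})$, for $Y\in\mathbb F_q^{3r\times n}$, form an orthonormal basis. Let $\hat\phi(Y)$ and $\hat\psi(Y)$ be the coefficients of $\phi(J)$ and $\psi$ in this basis.

Adding a vector of $S^\perp$ to a row of $X$ does not change $J$. So $\hat\phi(Y)=0$ unless the row space $\mathrm{row}(Y)$ is contained in $S$. Invertible row operations do not change $J$ either, so $\hat\phi(Y)$ depends only on $\mathrm{row}(Y)$.

Let $W\subseteq S$ have dimension $i<j$. The restriction of $X$ to $S$ is uniform, so $\mathbb E[\phi(J)\mathbb I\{W\subseteq\ker X\}]$ is the same for all such $W$ of dimension $i$. The number of them that lie in $\ker X$ is
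$$
\prod_{l=0}^{i-1}\frac{q^J-q^l}{q^i-q^l},
$$
which is a polynomial of degree $i$ in $N$. By hypothesis the expectations sum to zero, and hence each is zero. Since
$$
\mathbb I\{W\subseteq\ker X\}=q^{-3ri}\sum_{\mathrm{row}(Y)\subseteq W}\chi_Y(X),
$$
we obtain $\sum_{\mathrm{row}(Y)\subseteq W}\hat\phi(Y)=0$. Induction on $i$ now gives $\hat\phi(Y)=0$ for every $Y$ of rank less than $j$.

By Cauchy–Schwarz and Parseval's identity,
$$
\big(\mathbb E_X[\phi(J)\psi]\big)^2\le\mathbb E[\phi(J)^2]\sum_{\mathrm{rank}\,Y\ge j}\mathbb I\{\mathrm{row}(Y)\subseteq S\}\,\hat\psi(Y)^2 .
$$
A fixed subspace of dimension at least $j$ lies in a uniform $S$ with probability at most
$$
\prod_{l=0}^{j-1}\frac{q^{2r}-q^l}{q^n-q^l}\le q^{-j(n-2r)}.
$$
Taking the expectation over $S$ completes the proof. ∎

### Proof of Lemma 4.3

Let $\psi(x)=\phi(x,1)-\phi(x,0)$, so $|\psi|\le2$. The difference of the two means is
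$$
\rho\sum_{t=j}^{m-1}(-1)^{t-1}\,\mathbb E\big[(H_tU_{t+1}+F_tH_{t+1})\psi\big].
$$
The sum has at most $2m$ terms of the form $\pm\mathbb E[H_tG\psi]$ with $t\ge j$. In each, $|G|\le Q$, and neither $G$ nor $\psi$ depends on $S_t$.

Fix all the subspaces other than $S_t$. Apply Lemma 4.2 to $H$, which has $r+1$ vanishing moments, and to the function $\mathbb E[G\psi\mid X_t]$. Both are bounded by $2Q$. The root mean square of the term is therefore at most $4Q^2\sqrt\kappa$, where $\kappa=q^{-(r+1)(n-2r)}$.

By the triangle inequality, the root mean square of the whole difference is at most $8\rho mQ^2\sqrt\kappa\le\sqrt\kappa$. By (1), $\kappa\le q^{-rn/2}\le k^{-r/6}\le k^{-16c}$. ∎

### Proof of Lemma 4.4

Let $h=\sum_{t=1}^m(-1)^{t-1}N_t$. This is a signed sum of at most $mq^{2r}$ group indicators, and $\mathbb E|h|\le m\delta$. We multiply (2) by $h$ and bound the terms using the independence of the matrices.

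- Where $A_tA_{t+1}\ne0$, we have $N_t=N_{t+1}=1$, so these two terms of $h$ cancel. Hence $\mathbb E[A_tA_{t+1}|h|]\le m\delta$.
- By Lemma 4.1, $\mathbb E[|F_tF_{t+1}h|]\le2\cdot33\cdot66\delta+(66\delta)^2m\delta\le(4356+m)\delta$.
- Where $A_m\ne0$, the last term of $h$ equals $-1$. Hence $\mathbb E|{-A_m}h-A_m|\le m\delta$.

Summing, and using $m\ge4356$, gives
$$
\mathbb E|Rh-A_m|\le3m^2\delta. \tag{5}
$$

Let $V$ be the set of predicted values with $|v-\frac12|\le10m\rho$, and let $w=\sum_{v\in V}p_v$. The function $w$ does not depend on $S_m$. Apply Lemma 4.2 with $j=1$ to $U$ and $\mathbb E[w\mid X_m]$. By Markov's inequality and (1),
$$
\Pr_{S_m}\big[\,|\mathbb E[wU_m]|>0.1\,\big]\le100\,q^{-(n-2r)}Q^2\le0.01 .
$$
Fix $S_m$ outside this event, and suppose for contradiction that $\mathrm{MC}(f)\le\beta$.

By (2) we have $\mathbb E|R|\le2m-1$. Since the whole population is a group,
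$$
\sum_v\mathbb E[p_v]\,|v-\tfrac12|\le\mathrm{MC}(f)+\mathbb E|\mu-\tfrac12|\le\beta+2m\rho\le3m\rho .
$$
Markov's inequality gives $\mathbb Ew\ge0.7$, so $\mathbb E[wA_m]\ge0.6$.

For $v\in V$, the residual $\mu-v$ differs from $\rho R$ by at most $11m\rho$. With (5), this gives
$$
\sum_{v\in V}\mathbb E[p_v\,h\,(y-v)]\ge\rho\,\mathbb E[wRh]-11m\rho\,\mathbb E|h|\ge\rho\,(0.6-14m^2\delta)>\frac\rho2 .
$$
On the other hand, expanding $h$ into groups bounds the left side by
$$
mq^{2r}\,\mathrm{MC}(f)\le mq^{2r}\rho^2\le\frac\rho{12},
$$
a contradiction. ∎

### Proof of Lemma 4.5

*Smoothing.* The claim is trivial if $\Theta$ is a point. Otherwise pass to its affine hull. By John's theorem, an affine change of coordinates gives $\mathbb B\subseteq\Theta\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. Let $\gamma=1/(4M)$, and let $\xi$ have a smooth symmetric density supported in $\frac12\mathbb B$. Define
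$$
\tilde L(\theta;x,y)=\mathbb E_\xi\,L\big((1-\gamma)\theta+\gamma\xi;\,x,y\big).
$$
For $\theta\in\Theta$, each point $(1-\gamma)\theta+\gamma\xi$ is the center of a ball of radius $\gamma/2$ inside $\Theta$. So $\tilde L$ is convex and differentiable near $\Theta$, and $\|\nabla\tilde L\|\le2/\gamma=8M$ on $\Theta$. By convexity,
$$
L((1-\gamma)\theta;x,y)\le\tilde L(\theta;x,y)\le L(\theta;x,y)+\gamma .
$$
It thus suffices to find a $\frac3{4M}$-minimizer $\theta$ of $\mathcal L=\mathbb E\tilde L$ and return $(1-\gamma)\theta$.

*A reference function without labels.* Put
$$
\Phi(\theta)=\tfrac23\,\mathbb E_x\big[\tilde L(\theta;x,0)+\tilde L(\theta;x,1)\big]\in[0,\tfrac43].
$$
Let $B(u,\theta)=\Phi(u)-\Phi(\theta)-\langle\nabla\Phi(\theta),u-\theta\rangle$, and define $B_{\mathcal L}$ in the same way. Both $\mu$ and $1-\mu$ lie in $[\frac13,\frac23]$, and each $\tilde L(\cdot\,;x,y)$ is convex. Hence
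$$
\tfrac12B\le B_{\mathcal L}\le B. \tag{6}
$$

*The iteration.* Let $\theta_0$ minimize $\Phi$ over $\Theta$. At step $j$, query the coordinates of $\nabla\tilde L(\theta_j;x,y)/(8M)$. This gives an estimate $\hat g_j$ of $\nabla\mathcal L(\theta_j)$ such that, for all $u,u'\in\Theta$,
$$
|\langle\hat g_j-\nabla\mathcal L(\theta_j),u-u'\rangle|\le\frac{8M\sqrt d\cdot2d}{128M^4}\le\zeta:=\frac1{8M}.
$$
Let $\theta_{j+1}$ minimize $\langle\hat g_j,\theta\rangle+B(\theta,\theta_j)$ over $\Theta$, breaking ties by a fixed rule.

Let $\theta^*$ minimize $\mathcal L$, and put $B_j=B(\theta^*,\theta_j)\ge0$. First-order optimality of $\theta_{j+1}$ gives
$$
\langle\hat g_j,\theta_{j+1}-\theta^*\rangle\le B_j-B_{j+1}-B(\theta_{j+1},\theta_j).
$$
Combining this with both sides of (6),
$$
\begin{aligned}
\mathcal L(\theta_{j+1})&\le\mathcal L(\theta_j)+\langle\nabla\mathcal L(\theta_j),\theta_{j+1}-\theta_j\rangle+B(\theta_{j+1},\theta_j)\\
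&\le\mathcal L(\theta_j)+\langle\nabla\mathcal L(\theta_j),\theta^*-\theta_j\rangle+B_j-B_{j+1}+\zeta\\
&\le\mathcal L(\theta^*)+\tfrac12B_j-B_{j+1}+\zeta .
\end{aligned}
$$
In particular $B_{j+1}\le\frac12B_j+\zeta$. Optimality of $\theta_0$ gives $B_0\le\frac43$, so $B_j\le\frac43\,2^{-j}+2\zeta$. Substituting this back yields
$$
\mathcal L(\theta_j)-\mathcal L(\theta^*)\le\tfrac43\,2^{-j}+2\zeta\qquad(j\ge1).
$$
For $j=\lceil\log_2M\rceil+2$, the right side is at most $\frac1{3M}+\frac1{4M}<\frac3{4M}$. ∎

## B Omitted Proofs in Section 5

### Proof of Lemma 5.1

Let $K=\lceil2\epsilon^{-1}\ln(4/\eta)\rceil+1$. Choose weights $\lambda_j=\lambda_0(1+\epsilon)^j$, for $0\le j<K$, that sum to one. Then
$$
\lambda_0\le\eta/4,\qquad\lambda_j=\lambda_0+\epsilon\sum_{i<j}\lambda_i. \tag{7}
$$

We work in windows of $K$ batches. A window starts from an estimate $\hat\mu_0$ of $\mu_b$. This is the constant $\frac12$ in the first window, and the last estimate of the previous window otherwise. Let $\hat v$ be $\hat\mu_0$ rounded to the nearest point of $\Lambda$, and write
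$$
I_j=\mathbb I\{|\hat\mu_i-\hat\mu_0|\le\epsilon\text{ for all }i\le j\}.
$$
For $j=0,\dots,K-1$, estimate $\mathbb E_\nu[g\,\mathbb I\{\hat v=v\}I_j\,\mu_b]$ for all $g$ and $v$. Consider the $[0,1]$-valued profile functions that reproduce all these estimates within $\eta/8$ when substituted for $\mu_b$. They form a closed convex set containing $\mu_b$. Let $\hat\mu_{j+1}$ be the $L_2(\nu)$ projection of $\hat\mu_j$ onto this set. Then
$$
\|I_j(\mu_b-\hat\mu_{j+1})\|_{\hat v}\le\eta/4, \tag{8}
$$
and
$$
\|\hat\mu_{j+1}-\hat\mu_j\|_2^2\le\|\mu_b-\hat\mu_j\|_2^2-\|\mu_b-\hat\mu_{j+1}\|_2^2 .
$$
The squared steps therefore sum to at most $\frac14$ over all windows.

If a window ends with $\mathbb E_\nu I_K<\frac12$, then
$$
\frac{\epsilon^2}2\le\mathbb E_\nu\Big(\sum_{j<K}|\hat\mu_{j+1}-\hat\mu_j|\Big)^2\le K\sum_{j<K}\|\hat\mu_{j+1}-\hat\mu_j\|_2^2 .
$$
This can happen at most $K/(2\epsilon^2)$ times. Stop at the first window with $\mathbb E_\nu I_K\ge\frac12$, which takes $O(K^2/\epsilon^2)$ batches. In that window set
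$$
w=\sum_{j<K}\lambda_jI_j\ge I_K,\qquad\xi=\sum_{j<K}\lambda_jI_j(\hat\mu_{j+1}-\hat v).
$$
By (8), $\|w(\mu_b-\hat v)-\xi\|_{\hat v}\le\eta/4$.

It remains to bound $\xi$ pointwise. If $I_{j+1}=1$, then $|\hat\mu_{j+1}-\hat v|\le2\epsilon$. At each profile, at most one index has $I_j=1$ and $I_{j+1}=0$. By (7), its term is at most $\lambda_j\le\eta/4+\epsilon w$ in absolute value. Hence $|\xi|\le3\epsilon w+\eta/4$.

Let $e$ be $\xi/w$ clipped to $[-3\epsilon,3\epsilon]$, noting that $w\ge\lambda_0>0$. Then $|\xi-we|\le\eta/4$, and the lemma follows. ∎

### Proof of Lemma 5.2

Put $e_0=e$. Suppose $e_i$ is known and $|e_i|\le3\epsilon(1-\sigma)^i$. Use one batch to estimate
$$
\mathbb E_\nu[g\,\mathbb I\{\hat v=v\}\,w\,e_i(1-a)]
$$
for all $g$ and $v$. Choose a profile function $e_{i+1}$ with $|e_{i+1}|\le3\epsilon(1-\sigma)^{i+1}$ that reproduces these estimates within $\eta/(8l)$ when substituted for $e_i(1-a)$. Such a function exists, because $a\in[\sigma,1]$ makes $e_i(1-a)$ itself a candidate. Thus
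$$
\|w(e_i-e_ia-e_{i+1})\|_{\hat v}\le\frac\eta{4l}.
$$

Let $u=-\sum_{i<l}e_i$, so that $|u|\le3\epsilon/\sigma$. Summing the last display over $i<l$ gives $\|w(e+ua-e_l)\|_{\hat v}\le\eta/4$. Since $|e_l|\le3\epsilon(1-\sigma)^l\le\eta/4$, we conclude that $\|w(e+ua)\|_{\hat v}\le\eta/2$. ∎
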